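# End-effector formation control beyond three underactuated manipulators: a sharp local error–torque bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** An underactuated planar two-link manipulator with joint springs can rest only with its end-effector on a circle, so four or more of them generically cannot hold a prescribed shape at rest. We determine how far this limit moves when the joint angles must converge but the velocities need not vanish. For passive-active manipulators, the generic limit of three remains under any torque. For active-passive manipulators there is no limit: a time-varying distributed controller gives local convergence to any nondegenerate target in an explicit range of postures. This has a price. Along every motion converging to such a target, the product of the root-mean-square formation error and the root-mean-square torque is asymptotically at least an explicit constant $\kappa>0$. Exact convergence therefore needs unbounded torque. The controller approaches $\kappa$ arbitrarily closely, so the constant is optimal.

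*Key words:* Distributed formation control, underactuated system, vibrational control, performance limits.

## 1 Introduction

A team of fully-actuated manipulators can bring its end-effectors into a desired shape by coupling them with virtual springs [18]. Peng, Jayawardhana and Xin [14,15] carry this idea over to planar two-link manipulators that have lost a motor. In [14], every joint has a torsional spring, and the team may contain active-passive (AP) manipulators, driven at the base only, and passive-active (PA) manipulators, driven at the elbow only.

However, the design in [14] is generically restricted to three underactuated manipulators for the distance-based method, and to two for the displacement-based method. At rest, a passive spring is relaxed and the end-effector lies on a circle. Each circle uses up one of the three (or two) freedoms in the pose of the formation. This count treats AP and PA manipulators alike, and it concerns only teams that come to rest. We ask what can be gained, and at what cost, if only the positions must converge.

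Positioning a passive joint by shaking an active one is a known technique; see Hong [7] for the horizontal two-link manipulator and [1,5,6,10] for the general theory. We take the averaged potential from that literature. Increasing the frequency to obtain exact convergence is an idea used in extremum seeking [16], and waveforms are optimized within a class of high-frequency inputs in [17].

For lower bounds valid for all inputs, the closest work concerns motion-planning complexity. Exact constants are known for classes of driftless systems [4]. Systems with drift are treated in [8,11], and [8] finds the order of the cost of staying near a non-equilibrium point. That theory rests on bracket-generating input vector fields, whereas torque inputs commute. Moreover, the formation error does not detect rigid motions, so the team can conceal part of its vibration by cooperating.

This paper makes three contributions, stated here for the distance-based method with at least four underactuated manipulators.

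Firstly, we separate the two kinds of underactuation. With four or more PA manipulators, convergence to a configuration of the desired shape is impossible for almost every placement of the bases. With at most three, it is possible on a nonempty open set of placements, whatever the number of AP manipulators. For AP elbow angles in $(-\pi,\pi)$, we identify the feasible placements up to a null set.

Secondly, we bound the product of error and torque from below for every motion that stays near a nondegenerate target for one unit of time. No periodicity, feedback structure or velocity bound is assumed. The constant $\kappa$ is the value of a finite-dimensional convex program.

Thirdly, we construct a locally convergent distributed controller whose asymptotic product is arbitrarily close to $\kappa$. It uses a common clock and the neighbors' relative end-effector positions. The mid-joint measurements of [14] are not needed.

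Section 2 sets up the model and the problem, and Section 3 contains the main results. Section 4 treats a team for which the numerical search in [14] found no reachable shape. Section 5 concludes.

## 2 Preliminaries and Problem Formulation

*Notation:* The Euclidean norm is $|\cdot|$, and

$$\|f\|_t:=\Big(\int_t^{t+1}|f(s)|^2\,ds\Big)^{1/2}$$

is the root-mean-square value on a unit window. Superscripts "a" and "u" select active and passive components. The letters $c,C$ denote positive constants that may change from line to line.

### 2.1 Manipulator Dynamics and Kinematics

We use the gravity-free model of [14]. The sets $\mathcal M_{\rm fa},\mathcal M_{\rm ap},\mathcal M_{\rm pa}$ of fully-actuated, AP and PA manipulators have sizes $N_1,N_2,N_3$, with sum $N$. Manipulator $i$ has joint angles $q_i\in\mathbb R^2$, stiffness $K_i=\operatorname{diag}(K_{i,1},K_{i,2})>0$, and positive definite mass matrix

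$$M_i=\begin{bmatrix}\alpha_{i,1}+\alpha_{i,2}+2\alpha_{i,3}\cos q_{i,2}&\alpha_{i,2}+\alpha_{i,3}\cos q_{i,2}\\ \alpha_{i,2}+\alpha_{i,3}\cos q_{i,2}&\alpha_{i,2}\end{bmatrix},$$

where all $\alpha_{i,j}>0$. Its determinant is $\Delta_i(q_{i,2})=\alpha_{i,1}\alpha_{i,2}-\alpha_{i,3}^2\cos^2q_{i,2}$.

Let $M,K$ be the corresponding block diagonal matrices. Let $u\in\mathbb R^m$, $m=N+N_1$, collect the motor torques, and let $B=\operatorname{block\,diag}(B_i)$ select the active joints. With $p=M(q)\dot q$, the Euler–Lagrange equations read

$$\dot q=M^{-1}p,\qquad \dot p=Bu-Kq-\tfrac12\nabla_q\big(p^{\rm T}M^{-1}p\big).\tag{1}$$

A *motion* is a solution of (1) with a locally square-integrable input. The passive rows of (1) are

$$\dot p_{i,1}=-K_{i,1}q_{i,1},\qquad i\in\mathcal M_{\rm pa},\tag{2}$$

$$\dot p_{i,2}=-K_{i,2}q_{i,2}+\gamma_i(q_{i,2})\,p_{i,1}^2+O(|p_i||p_{i,2}|),\qquad i\in\mathcal M_{\rm ap},\tag{3}$$

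where

$$\gamma_i(\vartheta):=-\frac12\frac{d}{d\vartheta}\frac{\alpha_{i,2}}{\Delta_i(\vartheta)}=\frac{\alpha_{i,2}\alpha_{i,3}^2\sin2\vartheta}{2\Delta_i(\vartheta)^2}.$$

With link lengths $L_{i,j}$ and base orientation $\beta_i$, the end-effector position is $x_i=x_i^{\rm base}+h_i$, where

$$h_i=\begin{bmatrix}-L_{i,1}\sin(q_{i,1}+\beta_i)-L_{i,2}\sin(q_{i,1}+q_{i,2}+\beta_i)\\ L_{i,1}\cos(q_{i,1}+\beta_i)+L_{i,2}\cos(q_{i,1}+q_{i,2}+\beta_i)\end{bmatrix}.$$

The Jacobian $J_i=\partial h_i/\partial q_i$ is invertible when $\sin q_{i,2}\ne0$. We call the list $(x_i^{\rm base},\beta_i)_{i=1}^N$ an *installation*. "Almost every" refers to Lebesgue measure on these $3N$ parameters.

### 2.2 Formation Graph and Problem Description

Fix a graph $\mathcal G$ and a reference $x^*\in\mathbb R^{2N}$ made of distinct points. We treat both methods of [14].

- *Distance-based:* $f_{\mathcal G}$ lists the squared edge lengths, $(\mathcal G,x^*)$ is infinitesimally rigid, $\mathcal S$ consists of the rotated and translated copies of $x^*$, and $r:=3$.
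- *Displacement-based:* $f_{\mathcal G}$ lists the edge vectors, $\mathcal G$ is connected, $\mathcal S$ consists of the translates of $x^*$, and $r:=2$.

In both cases, $\mathcal S$ is an $r$-dimensional manifold with $T_x\mathcal S=\ker Df_{\mathcal G}(x)$. The error and the potential, evaluated at the actual end-effectors, are

$$e(q):=f_{\mathcal G}(x(q))-f_{\mathcal G}(x^*),\qquad V(q):=\tfrac12|e(q)|^2.$$

A *target* is a configuration $q^*$ with $x(q^*)\in\mathcal S$. We write $\theta_i$ for the passive angle of underactuated manipulator $i$ at $q^*$. **Throughout, $N_2+N_3>r$.**

**Problem 2.1.** *Determine for which installations a motion can converge to a target. Find the least asymptotic value of $\|e\|_t\|u\|_t$ along such motions, and approach it with a distributed controller.*

The problem in [14] also requires $\dot q\to0$ and a time-invariant controller. Theorem 3.1 shows that the first requirement has to be dropped to go beyond $r$ underactuated manipulators.

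## 3 Performance Limit and Distributed Formation Controller

We first find the possible limits of the passive angles (Section 3.1) and the feasible installations (Section 3.2). We then prove the lower bound (Section 3.3) and match it (Section 3.4).

### 3.1 Limit Angles of the Passive Joints

**Lemma 3.1.** *Suppose that a motion satisfies $q(t)\to q^*$. Then $\theta_i=0$ for $i\in\mathcal M_{\rm pa}$, and $\theta_i\sin2\theta_i\ge0$ for $i\in\mathcal M_{\rm ap}$. If also $\dot q(t)\to0$, then every $\theta_i$ is zero.*

The proof, in Appendix A, needs no bound on torque or velocity.

For an AP manipulator, the value of $p_{i,1}^2$ that balances the spring in (3) at angle $\vartheta$ is

$$\nu_i(\vartheta):=\frac{K_{i,2}\vartheta}{\gamma_i(\vartheta)}=\frac{K_{i,2}\Delta_i(\vartheta)^2}{\alpha_{i,2}\alpha_{i,3}^2}\cdot\frac{2\vartheta}{\sin2\vartheta},\qquad|\vartheta|<\frac\pi2,\tag{4}$$

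extended continuously at $0$. This function is even and positive, and $\nu_i'>0$ on $(0,\pi/2)$.

### 3.2 The Set of Feasible Installations

We say that the shape *fits* an installation if some target has $\theta_i=0$ for all PA manipulators and $|\theta_i|\le\pi/2$ for all AP manipulators. A PA end-effector thus remains on its circle, while the circle of an AP end-effector widens to the annulus

$$L_{i,1}^2+L_{i,2}^2\le|x_i-x_i^{\rm base}|^2\le(L_{i,1}+L_{i,2})^2 .$$

For a target $q^*$, define

$$G:=De(q^*),\qquad H:=GM(q^*)^{-1}B,\qquad \mathcal D:=\{i\in\mathcal M_{\rm ap}:\theta_i\ne0\}.$$

**Assumption 1.** *The target $q^*$ is nondegenerate in the following sense.*

- **A1.** *$|\theta_i|<\pi/2$ for $i\in\mathcal M_{\rm ap}$. For $i\in\mathcal M_{\rm pa}$, $\theta_i=0$ and $M_{i,12}(q_i^*)\ne0$.*
- **A2.** *There is a set $\mathcal A$ of $r$ underactuated manipulators, called anchors, that contains all those with $\theta_i=0$. Deleting from $G$ the columns of the anchors' passive joints leaves an injective matrix $G_0$.*
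- **A3.** *$H$ is injective.*

Under Assumption 1, the set $\mathcal F:=\mathcal D\setminus\mathcal A$ has $N_2+N_3-r\ge1$ elements. Also, $M_{i,12}(q_i^*)>0$ for every AP manipulator.

**Theorem 3.1.** *Fix the manipulators and the framework $(\mathcal G,x^*)$.*

1. *For almost every installation, no motion converges to a target with $\dot q\to0$.*
2. *If $N_3>r$, then for almost every installation no motion converges to a target.*
3. *If $N_3\le r$, then the set of installations that the shape fits has nonempty interior. Almost every installation in this set has a target satisfying Assumption 1.*

**Remark 3.1.** By Lemma 3.1, fitting is necessary for convergence to a target whose AP elbow angles lie in $(-\pi,\pi)$. By Theorems 3.1 and 3.3, it is sufficient for local convergence for almost every installation. There is no upper bound on $N_2$.

**Proof.** For $x\in\mathcal S$, put $\Phi(x,q,\beta):=(x_i-h_i,\beta_i)_{i=1}^N$. This is the installation in which $q$ places the end-effectors at $x$. The domain of $\Phi$ has dimension $3N+r$. Lemma 3.1 fixes $N_2+N_3$ angles in part 1, and $N_3$ angles in part 2. In each case, the installations in question lie in a smooth image of a manifold of dimension below $3N$, which is a null set.

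For part 3, choose $r$ anchors that include all PA manipulators. Let $\mathcal X$ be the set of triples $(x,q,\beta)$ whose passive angles meet the fitting conditions. Let $\mathcal O\subset\mathcal X$ be the subset where A1–A3 hold and all $\sin q_{i,2}\ne0$. We claim that $\mathcal O$ is dense in $\mathcal X$.

A small change of $q$ gives A1 and makes every $J_i$ invertible. Given nonzero vectors $v_i$, $i\in\mathcal A$, consider the condition

$$\xi\in T_x\mathcal S,\quad \xi_i\in\mathbb Rv_i\ \text{ for all } i\in\mathcal A\quad\Longrightarrow\quad\xi=0.\tag{5}$$

It implies A2 when $v_i=J_iB_i$, and A3 when $v_i=J_iM_i^{-1}B_i$. Changing $\beta_i$, with $x$ and $q$ fixed, rotates $v_i$. Hence (5) is the nonvanishing of an $r\times r$ determinant that is a trigonometric polynomial in $\beta$.

This polynomial is not identically zero. For $r=2$, take the two directions independent. For $r=3$, label the anchors $1,2,3$ and take $v_1,v_2$ parallel to $x_2-x_1$. Since $\xi_2-\xi_1\perp x_2-x_1$, this forces $\xi$ to be a translation along $x_2-x_1$, which a transverse $v_3$ excludes. Both determinants are therefore nonzero for almost every $\beta$, proving the claim.

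On $\mathcal O$, condition A2 makes the derivative of $x-h$ injective with respect to the $2N$ variables formed by the pose and the angles retained in $G_0$. Thus $\Phi$ is a submersion on $\mathcal O$, and $\Phi(\mathcal O)$ is open and nonempty.

Finally, represent all angles by their sines and cosines. Then $\mathcal O$ and $\Phi(\mathcal O)$ are semialgebraic. For a nonempty semialgebraic set $Y$, one has $\dim(\overline Y\setminus Y)<\dim Y$ [3, Proposition 2.8.13]. Density gives $\Phi(\mathcal X)\subset\overline{\Phi(\mathcal O)}$, so $\Phi(\mathcal X)\setminus\Phi(\mathcal O)$ is null. $\square$

### 3.3 The Error–Torque Bound

Fix a target satisfying Assumption 1 and put $\nu_i^*:=\nu_i(\theta_i)$. For a vector in $\mathbb R^m$ or $\mathbb C^m$, a subscript $i\in\mathcal M_{\rm ap}$ denotes the entry of that manipulator's motor. Define

$$\kappa:=\inf\Big\{\sum_k|Hb_k|\,|b_k|\ :\ \sum_kb_{k,i}^2=\nu_i^*\ \text{ for all }i\in\mathcal D\Big\},\tag{6}$$

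where the infimum is over finite families $b_k\in\mathbb R^m$. Each $b_k$ is a pattern in which the motors may shake together. If $H_i$ is the column of motor $i$, then

$$0<\sigma_{\min}(H)\sum_{i\in\mathcal D}\nu_i^*\ \le\ \kappa\ \le\ \sum_{i\in\mathcal D}\nu_i^*|H_i|.\tag{7}$$

The upper bound corresponds to shaking each motor separately.

**Lemma 3.2.** *The constant $\kappa$ is the maximum of $\sum_{i\in\mathcal D}\lambda_i\nu_i^*$ over all $\lambda\in\mathbb R^{\mathcal D}$ such that*

$$\sum_{i\in\mathcal D}\lambda_i|b_i|^2\le|Hb|\,|b|\qquad\text{for all }b\in\mathbb C^m.\tag{8}$$

**Proof.** Regard (6) as a function $\kappa(\nu)$ on the nonnegative orthant. It is finite, subadditive and positively homogeneous. A subgradient $\lambda$ at the interior point $\nu^*$ therefore satisfies $\lambda^{\rm T}\nu\le\kappa(\nu)$, with equality at $\nu^*$.

Taking $\nu_i=b_i^2$ gives (8) for real $b$. For complex $b$, add the inequalities for the real and imaginary parts and apply Cauchy–Schwarz. Conversely, summing (8) over any family in (6) gives $\lambda^{\rm T}\nu^*\le\kappa$. $\square$

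**Theorem 3.2.** *Under Assumption 1, there are $\rho_0,c,C>0$ such that every motion with $|q-q^*|\le\rho\le\rho_0$ on $[t,t+1]$ satisfies*

$$\|e\|_t\,\|u\|_t\ge(1-C\sqrt\rho)\,\kappa,\qquad\|u\|_t\ge c/\rho,\qquad\|\dot q\|_t\ge c.\tag{9}$$

*In particular, every motion converging to $q^*$ has $\liminf_{t\to\infty}\|e\|_t\|u\|_t\ge\kappa$.*

**Proof.** Take $t=0$ and drop it from the norms. Put $\delta=q-q^*$ and $\Pi=1+\|p\|^2$. All constants are independent of the motion and of $\rho$, and we shrink $\rho_0$ as needed. We use the Gagliardo–Nirenberg inequalities [12]

$$\big\||\dot f|^2\big\|\le C\|f\|_\infty\big(\|\ddot f\|+\|f\|_\infty\big),\qquad\|\dot f\|^2\le C\|f\|\big(\|\ddot f\|+\|f\|\big),\tag{10}$$

valid for $f\in W^{2,2}(0,1)$. They absorb the nonlinear remainders, as they do in the study of controllability obstructions [2].

*Step 1: the passive momenta are small.* By (2) and (3), both $\int_0^1|\dot p^{\rm u}|$ and $\|p^{\rm u}\|_\infty$ are at most $C\Pi$. Set $y=(M(q^*)\delta)^{\rm u}$. Then $|y|\le C\rho$ and $\dot y=p^{\rm u}+O(\rho|p|)$. Integration by parts gives

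$$\|p^{\rm u}\|^2=\big[y^{\rm T}p^{\rm u}\big]_0^1-\int_0^1y^{\rm T}\dot p^{\rm u}+O(\rho\Pi)\le C\rho\Pi.\tag{11}$$

*Step 2: the springs fix the vibration levels.* Choose a smooth $\chi:\mathbb R\to[0,1]$ supported in $(0,1)$ and equal to $1$ on $[\sqrt\rho,1-\sqrt\rho]$, with $|\dot\chi|\le C\rho^{-1/2}$ and $|\ddot\chi|\le C\rho^{-1}$. Since $\int|(\chi^2)''|\le C\rho^{-1/2}$,

$$\int\chi^2\dot p^{\rm u}=-\int(\chi^2)'\big(\dot y+O(\rho|p|)\big)=\int(\chi^2)''y+O(\sqrt\rho\,\Pi)=O(\sqrt\rho\,\Pi).$$

Multiply (3) by $\chi^2$ and integrate. By (11), $\int|p||p^{\rm u}|\le C\sqrt\rho\,\Pi$. As $\gamma_i(\theta_i)\ne0$ for $i\in\mathcal D$, we obtain

$$\|\chi p_{i,1}\|^2=\nu_i^*+O(\sqrt\rho\,\Pi),\qquad i\in\mathcal D.\tag{12}$$

The set $\mathcal D$ is nonempty, so (12) implies $\|p\|\ge c$. This proves the third inequality in (9) and gives $\Pi\le C\|p\|^2$.

*Step 3: the torque dominates the other forces.* Let $Q=\||\dot q|^2\|$. Step 2 yields $1\le\Pi\le CQ$. From (1),

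$$\ddot q=M^{-1}Bu+O(1+|\dot q|^2).$$

The first inequality in (10), applied to $\delta$, now gives $Q\le C\rho(\|u\|+Q)$. Hence

$$1\le\Pi\le CQ\le C\rho\|u\|,\tag{13}$$

which proves the second inequality in (9).

*Step 4: the vibration is visible in the error.* Using A3, define $z=(H^{\rm T}H)^{-1}H^{\rm T}e$. Since $Hz$ is an orthogonal projection of $e$, we have $|Hz|\le|e|$ and $|z|\le C|e|\le C\rho$. Differentiating $e(q)$ gives

$$\dot z=p^{\rm a}+O(|p^{\rm u}|+\rho|p|),\qquad\ddot z=u+O(\rho|u|+1+|\dot q|^2).$$

By (11) and (13),

$$\|\dot z-p^{\rm a}\|\le C\sqrt{\rho\Pi},\qquad\|\ddot z\|\le(1+C\rho)\|u\|.\tag{14}$$

It follows that $\Pi\le C\|p\|^2\le C\|\dot z\|^2+C\rho\Pi$. Absorbing the last term and using the second inequality in (10), we get

$$\Pi\le C\|e\|\|u\|.\tag{15}$$

*Step 5: the constant.* Let $\zeta=\chi z$, extended by zero. Since $|\dot\chi z|\le C\sqrt\rho$, (12) and (14) give

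$$\|\dot\zeta_i\|^2=\nu_i^*+O(\sqrt\rho\,\Pi),\qquad i\in\mathcal D.$$

Moreover, $\|\dot z\|\le C\sqrt\Pi\le C\rho\|u\|$ by (13), so

$$\|\ddot\zeta\|\le\|\ddot z\|+C\rho^{-1/2}\|\dot z\|+C\le(1+C\sqrt\rho)\|u\|.$$

Take an optimal $\lambda$ in Lemma 3.2 and apply (8) to the unitary Fourier transform $\widehat\zeta(\xi)$. Plancherel's identity and Cauchy–Schwarz yield

$$\sum_{i\in\mathcal D}\lambda_i\|\dot\zeta_i\|^2\le\int_{\mathbb R}|H\widehat\zeta|\;\xi^2|\widehat\zeta|\,d\xi\le\|H\zeta\|\,\|\ddot\zeta\|\le(1+C\sqrt\rho)\|e\|\|u\|.$$

The left side equals $\kappa+O(\sqrt\rho\,\Pi)$. By (15), $\kappa\le(1+C\sqrt\rho)\|e\|\|u\|$, which gives the first inequality in (9). $\square$

### 3.4 Controller Design and Stability Analysis

Choose nonzero patterns $b_1,\dots,b_n\in\mathbb R^m$ and distinct frequencies $\Omega_1,\dots,\Omega_n>0$. For $i\in\mathcal M_{\rm ap}$, put $w_i=\sum_kb_{k,i}^2$. We require

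$$w_i=\nu_i^*\quad(i\in\mathcal D),\qquad w_i\ne\nu_i(0)\quad(i\in\mathcal M_{\rm ap}\setminus\mathcal D).\tag{16}$$

Each manipulator in $\mathcal F$ carries a scalar state $a_i$, which takes the place of its missing motor. For all others, $a_i\equiv1$. Let $D(a)$ be the diagonal matrix that multiplies the motor entries of manipulator $i$ by $a_i$. The dither and its averaged potential are

$$\psi=\sqrt2\,D(a)\sum_kb_k\cos(\Omega_k\phi),\qquad W=\frac12\sum_k\big(BD(a)b_k\big)^{\rm T}M(q)^{-1}BD(a)b_k,$$

where $\phi(t)$ is a common clock phase. The controller is

$$\begin{aligned}u_i&=K_i^{\rm a}q_i^{\rm a}-k_i\big(\dot q_i^{\rm a}+k_S\nabla_{q_i^{\rm a}}V\big)-k_i'q_i^{\rm u}-k_i''\dot q_i^{\rm u}+\nabla_{q_i^{\rm a}}W+\frac{d\psi_i}{dt},\\ \dot a_i&=-k_S\,q_{i,2}\,\frac{\partial V}{\partial q_{i,2}},\qquad i\in\mathcal F.\end{aligned}\tag{17}$$

To choose the gains, define the effective passive stiffness

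$$\widetilde K_i:=K_{i,1}\quad(i\in\mathcal M_{\rm pa}),\qquad\widetilde K_i:=K_{i,2}-w_i\gamma_i'(\theta_i)\quad(i\in\mathcal M_{\rm ap}).$$

Differentiating $K_{i,2}\vartheta=\gamma_i\nu_i$ shows that $\widetilde K_i=\gamma_i(\theta_i)\nu_i'(\theta_i)>0$ for $i\in\mathcal D$. For the other AP manipulators, $\widetilde K_i=K_{i,2}(1-w_i/\nu_i(0))\ne0$. For each underactuated manipulator, consider the polynomial

$$\Delta_is^3+(k_iM_i^{\rm uu}-k_i''M_{i,12})s^2+(M_i^{\rm aa}\widetilde K_i-k_i'M_{i,12})s+k_i\widetilde K_i,\tag{18}$$

with coefficients evaluated at $q^*$.

- If manipulator $i$ is fully-actuated or $\widetilde K_i>0$, take any $k_i>0$ and $k_i'=k_i''=0$. In the latter case, (18) is Hurwitz because the Routh condition reduces to $M_{i,12}^2>0$.
- If $\widetilde K_i<0$, choose the three gains to make (18) Hurwitz. This is possible because $M_{i,12}\widetilde K_i\ne0$, and it forces $k_i\neq0$.

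Let $\widetilde p=p-B\psi$, $X=(q,\widetilde p,(a_i)_{i\in\mathcal F})$ and $X^*=(q^*,0,\mathbf 1)$. We allow clocks satisfying

$$\dot\phi=\omega,\qquad\dot\omega=\mu\omega,\qquad\omega(0)\ge\omega_0,\qquad0\le\mu(t)\le\mu_0,\qquad|\dot\mu(t)|\le1.\tag{19}$$

**Theorem 3.3.** *Let Assumption 1 and (16) hold, and choose the gains as above. For every sufficiently small $k_S>0$, there are $\omega_0,\mu_0,c,C>0$ and a neighborhood of $X^*$ such that, for every clock (19), all solutions of (1), (17) starting in that neighborhood satisfy*

$$|q(t)-q^*|\le C\big(\exp(-ct)+1/\omega(t)\big),\qquad|\dot q(t)|\le C,\qquad|u(t)|\le C\omega(t).\tag{20}$$

*If also $\omega\to\infty$ and $\mu\to0$, then $q(t)\to q^*$ and*

$$\lim_{t\to\infty}\|e\|_t\|u\|_t=\Big(\sum_k\frac{|Hb_k|^2}{\Omega_k^2}\Big)^{1/2}\Big(\sum_k\Omega_k^2|b_k|^2\Big)^{1/2}.\tag{21}$$

*For every $\varepsilon>0$, the patterns and frequencies can be chosen so that this limit is below $\kappa+\varepsilon$. Hence the constant in Theorem 3.2 is optimal.*

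**Remark 3.2.** The controller is distributed. The gradient $\nabla_{q_i}V$ depends only on $q_i$ and on $x_i-x_j$ for neighbors $j$, and $W$ is a sum of single-manipulator terms. The target enters only through the offline choice of patterns, frequencies and gains. By Theorem 3.2, no centralized controller achieves a smaller constant than $\kappa$.

The proof uses the following form of second-order averaging, established in Appendix B.

**Lemma 3.3.** *Let $f(X,\phi)=\bar f(X)+\sum_jf_j(X)\cos(\varpi_j\phi)$ be a finite sum with smooth coefficients and $\varpi_j>0$. Suppose that $\bar f(X^*)=0$ and that $D\bar f(X^*)$ is Hurwitz. Put $g=\sum_jf_j\sin(\varpi_j\phi)/\varpi_j$. There are $c,\omega_0>0$ and a neighborhood of $X^*$ such that, under (19) with $\mu_0=c/4$, every solution of $\dot X=f(X,\phi)$ starting there exists for all $t\ge0$ and satisfies, uniformly,*

$$X=X^*+\omega^{-1}g(X^*,\phi)+O\big(\omega^{-2}+\exp(-ct)\big).$$

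**Proof of Theorem 3.3.** *Step 1: the averaged system.* Passing from $p$ to $\widetilde p$ cancels $d\psi/dt$. The remaining vector field is a quadratic polynomial in $\psi$, so it has the form required in Lemma 3.3.

Averaging the last term of (1) produces the force $-\nabla_qW$, whose active components are cancelled in (17). Its passive component is zero for a PA manipulator and $a_i^2w_i\gamma_i(q_{i,2})$ for an AP manipulator. By (4) and (16), this balances the passive spring at $X^*$. Also, $\nabla V(q^*)=0$, and $k_i'\ne0$ only when $\theta_i=0$. Thus $X^*$ is an equilibrium of the averaged system.

With $\delta=q-q^*$, $\widetilde a_i=a_i-1$ and $M=M(q^*)$, its linearization is

$$\begin{aligned}(M\ddot\delta)_i^{\rm a}&=-k_i\dot\delta_i^{\rm a}-k_i'\delta_i^{\rm u}-k_i''\dot\delta_i^{\rm u}-k_Sk_i(G^{\rm T}G\delta)_i^{\rm a},\\ (M\ddot\delta)_i^{\rm u}&=-\widetilde K_i\delta_i^{\rm u}+2K_{i,2}\theta_i\widetilde a_i,\\ \dot{\widetilde a}_i&=-k_S\theta_i(G^{\rm T}G\delta)_i^{\rm u}\qquad(i\in\mathcal F),\end{aligned}\tag{22}$$

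where $\widetilde a_i=0$ outside $\mathcal F$.

*Step 2: stability of (22).* Put $\eta=(\dot\delta,\delta^{\rm u})$ and replace $\delta_i^{\rm a}$ by the coordinate

$$\sigma_i=k_i\delta_i^{\rm a}+(M\dot\delta)_i^{\rm a}+k_i''\delta_i^{\rm u}-\frac{k_i'}{\widetilde K_i}(M\dot\delta)_i^{\rm u}.$$

The last two terms are absent for a fully-actuated manipulator. Since $k_i'\widetilde a_i=0$, we have $\dot\sigma_i=-k_Sk_i(G^{\rm T}G\delta)_i^{\rm a}$. With $v=(\sigma,\widetilde a)$, system (22) becomes

$$\dot v=k_S(A_{11}v+A_{12}\eta),\qquad\dot\eta=\big(A_{21}+O(k_S)\big)v+\big(A_{22}+O(k_S)\big)\eta.$$

Such a system is exponentially stable for all small $k_S>0$ if $A_{22}$ and $A_{11}-A_{12}A_{22}^{-1}A_{21}$ are Hurwitz [9, Theorem 11.4].

The matrix $A_{22}$ is block diagonal. Its fully-actuated blocks are $-k_iM_i^{-1}$, and the eigenvalues of the other blocks are the roots of (18). Hence it is Hurwitz.

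The second matrix describes the slow dynamics on $A_{21}v+A_{22}\eta=0$. On this subspace,

$$\dot\delta=0,\qquad\delta_i^{\rm u}=0\ \ (i\in\mathcal A),\qquad\delta_i^{\rm u}=\frac{2K_{i,2}\theta_i}{\widetilde K_i}\,\widetilde a_i\ \ (i\in\mathcal F),\qquad\sigma_i=k_i\delta_i^{\rm a}.$$

We may therefore use the coordinates $d=(\delta^{\rm a},(\delta_i^{\rm u})_{i\in\mathcal F})$, in which the slow dynamics are

$$\dot d=-k_SD_0G_0^{\rm T}G_0\,d.$$

Here $D_0$ is diagonal, with entries $1$ for active joints and $2K_{i,2}\theta_i^2/\widetilde K_i>0$ for $i\in\mathcal F$. By A2, $d^{\rm T}D_0^{-1}d$ is a strict Lyapunov function. Thus (22) is exponentially stable for small $k_S$.

*Step 3: error and torque.* Lemma 3.3 now applies and gives (20). Define

$$\Psi(\phi)=\sqrt2\sum_k\frac{b_k}{\Omega_k}\sin(\Omega_k\phi).$$

The $q$-component of $g(X^*,\phi)$ is $M^{-1}B\Psi$. Suppose that $\omega\to\infty$ and $\mu\to0$. Since $\omega\exp(-ct)\to0$ and $a\to\mathbf 1$,

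$$\omega e=H\Psi(\phi)+o(1),\qquad u/\omega=\Psi''(\phi)+o(1).$$

On $[t,t+1]$, the ratio $\omega(s)/\omega(t)$ tends uniformly to $1$. For fixed $\Omega\ne0$, integration by parts gives $\int_t^{t+1}\cos(\Omega\phi)\,ds=O(1/\omega(t))$. Distinct tones are therefore asymptotically orthogonal, and

$$\omega(t)^2\|e\|_t^2\to\sum_k\frac{|Hb_k|^2}{\Omega_k^2},\qquad\frac{\|u\|_t^2}{\omega(t)^2}\to\sum_k\Omega_k^2|b_k|^2.$$

This proves (21).

*Step 4: optimal tuning.* Choose nonzero patterns in (6) with cost below $\kappa+\varepsilon/2$. The entries outside $\mathcal D$ are unconstrained, so a small perturbation of them ensures (16). For $\Omega_k^2=|Hb_k|/|b_k|$, the right side of (21) equals $\sum_k|Hb_k||b_k|$. A further small perturbation makes the frequencies distinct and keeps the value below $\kappa+\varepsilon$. $\square$

**Remark 3.3.** A constant $\omega$ gives bounded torques. The same expansions show that $\limsup_t\|e\|_t\|u\|_t$ then tends to the right side of (21) as $\omega\to\infty$. Thus every sufficiently large steady-state torque budget $T$ permits a steady-state error of at most $(\kappa+\varepsilon)/T$. No motion within $\rho\le\rho_0$ of the target and within that budget has error below $(1-C\sqrt\rho)\kappa/T$.

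## 4 Numerical Example

Consider Case 4 of [14, Section 4], where no reachable shape was found at rest. Manipulators 1–3 are AP and manipulator 4 is PA. The bases are $(0,0),(3,0),(3,2),(0,2)$, with $\beta_i=0$. The shape is a square of side $2$, with distance-based edges $12,23,34,41,13$. In SI units,

$$L_{i,1}=0.3,\quad L_{i,2}=0.5,\quad K_{i,j}=5,\quad(\alpha_{i,1},\alpha_{i,2},\alpha_{i,3})\approx(0.13499,\,0.10782,\,0.09166).$$

**Existence of a target.** Place the end-effectors at

$$(0.48,0.44),\quad(2.48,0.44),\quad(2.48,2.44),\quad(0.48,2.44).$$

Manipulators 1 and 4 reach their points with link vectors $\ell_1=(0,0.3)$ and $\ell_2=(0.48,0.14)$. Thus $\theta_4=0$ and $\theta_1=-\arccos(7/25)$. For the other two, take $\theta_2=\theta_3=\arccos(31/75)$. Since $\alpha_{i,2}>\alpha_{i,3}$, A1 holds, and every $J_i$ is invertible.

For A2, take $\mathcal A=\{2,3,4\}$. In (5), both $\xi_2$ and $\xi_3$ are perpendicular to $(-0.52,0.44)$, and their difference is horizontal. They are therefore equal, so $\xi$ is a translation. As $\xi_4\perp(0.48,0.14)$, it vanishes.

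For A3, note that an AP manipulator has $J_iM_i^{-1}B_i$ perpendicular to

$$n_i=\ell_1-(\alpha_{i,3}/\alpha_{i,2})\cos\theta_i\;\ell_2,$$

where $\ell_1,\ell_2$ are its own link vectors. Here $n_2=n_3\approx(0.128,0.247)$ and $n_1\approx(-0.114,0.267)$. The same argument, applied to manipulators 2, 3 and 1, proves A3. By Theorem 3.3, this team can converge locally to the exact square.

**The size of the constant.** Evaluating (4) and the definition of $H$ gives $\nu^*\approx(5.10,2.89,2.89)$ and

$$H\approx4\begin{bmatrix}2.07&-2.03&0&0\\0&-1.05&1.05&0\\0&0&-2.03&-1.26\\0.89&0&0&5.55\\2.96&0&-0.98&0\end{bmatrix}.$$

Separate shaking, as in (7), costs about $131$. The single common pattern $(\sqrt{\nu_1^*},\sqrt{\nu_2^*},\sqrt{\nu_3^*},-0.44)$ costs about $79$, so cooperation matters.

In the other direction, the first column of $H$ is at distance about $10.3$ from the span of the others. Hence $\lambda=(10,0,0)$ satisfies (8), and $50<\kappa<80$, in $\mathrm{m^2\cdot N\,m}$. High accuracy near this target is thus expensive for any controller. Scaling all passive stiffnesses by a common factor scales $\kappa$ by that factor.

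## 5 Conclusion

When the joint angles must converge but the velocities need not vanish, the generic limit of three underactuated manipulators (two for the displacement-based method) applies only to PA manipulators. Any number of AP manipulators can converge locally to a nondegenerate target under a distributed controller, and the optimal asymptotic product of error and torque is the constant (6). The lower bound concerns motions near a fixed target. Formations that keep travelling through large rigid motions are outside its scope.

## References

[1] J. Baillieul. Stable average motions of mechanical systems subject to periodic forcing. *Fields Institute Communications*, 1, 1993.

[2] K. Beauchard and F. Marbach. Quadratic obstructions to small-time local controllability for scalar-input systems. *Journal of Differential Equations*, 264, 2018.

[3] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

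[4] N. Boizot and J.-P. Gauthier. Motion planning for kinematic systems. arXiv:1203.5623, 2012.

[5] A. Bressan and F. Rampazzo. Moving constraints as stabilizing controls in classical mechanics. *Archive for Rational Mechanics and Analysis*, 196, 2010.

[6] F. Bullo. Averaging and vibrational control of mechanical systems. *SIAM Journal on Control and Optimization*, 41, 2002.

[7] K.-S. Hong. An open-loop control for underactuated manipulators using oscillatory inputs: steering capability of an unactuated joint. *IEEE Transactions on Control Systems Technology*, 10, 2002.

[8] F. Jean and D. Prandi. Complexity of control-affine motion planning. arXiv:1309.2571, 2013.

[9] H. K. Khalil. *Nonlinear Systems*, 3rd edition. Prentice Hall, 2002.

[10] S. Martínez, J. Cortés, and F. Bullo. Analysis and design of oscillatory control systems. *IEEE Transactions on Automatic Control*, 48, 2003.

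[11] M. Motta and D. Prandi. Asymptotics of motion planning complexity for control-affine systems. arXiv:2511.17130, 2025.

[12] L. Nirenberg. On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa*, 13, 1959.

[13] G. Oriolo and Y. Nakamura. Control of mechanical systems with second-order nonholonomic constraints: underactuated manipulators. *IEEE Conference on Decision and Control*, 1991.

[14] Z. Peng, B. Jayawardhana, and X. Xin. Distributed end-effector formation control for mixed fully- and under-actuated manipulators with flexible joints. arXiv:2310.01101, 2023.

[15] Z. Peng, B. Jayawardhana, and X. Xin. Distributed formation control of end-effector of mixed planar fully- and under-actuated manipulators. arXiv:2309.07968, 2023.

[16] R. Suttner and S. Dashkovskiy. Exponential stability for extremum seeking control systems. *IFAC World Congress*, 2017.

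[17] S. Tahmasian, D. W. Allen, and C. A. Woolsey. On averaging and input optimization of high-frequency mechanical control systems. *Journal of Vibration and Control*, 24, 2018.

[18] H. Wu, B. Jayawardhana, H. Garcia de Marina, and D. Xu. Distributed formation control for manipulator end-effectors. arXiv:2107.04141, 2021.

## A Proof of Lemma 3.1

Let $P=p_i^{\rm u}$. Suppose that manipulator $i$ is PA with $\theta_i\ne0$, or AP with $\theta_i\sin2\theta_i<0$. Put $s=\operatorname{sgn}\theta_i$. We claim that, for large $t$,

$$s\dot P\le-c+CP^2.$$

In the PA case this follows from (2). In the AP case, $s\gamma_i(q_{i,2})\le-c$ for large $t$, so the negative multiple of $p_{i,1}^2$ in (3) absorbs the mixed term by Young's inequality.

Consequently, there is $P_0>0$ such that $sP$ decreases at rate at least $c/2$ whenever $|P|\le P_0$. It crosses this band at most once. Eventually, $P$ has constant sign and $|P|\ge P_0$.

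Now, $P$ is a nonvanishing one-form on the $q_i$-plane, namely the passive row of $M_i$, evaluated on $\dot q_i$. Such a form has a local integrating factor; for the PA manipulator, this is the integrability used in [13,15]. Near $q_i^*$, we therefore have

$$P=\varrho(q_i)\,\frac{d}{dt}\Theta(q_i)$$

with smooth $\Theta$ and smooth $\varrho>0$. Hence $\Theta(q_i(t))$ is unbounded, contradicting $q_i(t)\to q_i^*$.

Finally, suppose that $\dot q\to0$. Then $P\to0$, while (2) and (3) give $\dot P\to-K_i^{\rm u}\theta_i$. Thus $\theta_i=0$. $\square$

## B Proof of Lemma 3.3

We work while $X$ remains in a small ball about $X^*$. Put $Y=X-g(X,\phi)/\omega$. Since $\partial_\phi g=f-\bar f$,

$$\dot Y=\bar f(Y)+\omega^{-1}F(X,\phi,\mu)+O(\omega^{-2}),\qquad F:=(D\bar f)\,g-(\partial_Xg)\,f+\mu g.$$

Here $g$ is a finite sine sum in $\phi$, and $f$ is a finite cosine sum. Thus $F$ is a finite sine sum and has a bounded primitive $R(X,\phi,\mu)$ in $\phi$. Put $Z=Y-R/\omega^2$. Because $\mu$ and $\dot\mu$ are bounded,

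$$\dot Z=\bar f(Z)+O(\omega^{-2}).$$

Let $U$ be the norm of $Z-X^*$ induced by a quadratic Lyapunov function for $D\bar f(X^*)$. If the ball is small enough, then almost everywhere

$$\dot U\le-cU+C\omega^{-2}.$$

For large $\omega_0$ and initial states in a smaller ball, this inequality keeps $X$ in the original ball for all time.

With $\mu_0=c/4$, we have $\omega(s)^{-2}\le\exp(c(t-s)/2)\,\omega(t)^{-2}$ for $s\le t$. Integration gives

$$U(t)\le U(0)\exp(-ct)+\frac{2C}{c}\,\omega(t)^{-2}.$$

Since $X=Z+g(X,\phi)/\omega+O(\omega^{-2})$, it follows that $X-X^*=O(\omega^{-1}+\exp(-ct))$. Replacing $g(X,\phi)$ by $g(X^*,\phi)$ therefore changes $X$ only within the stated remainder. $\square$
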